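# A Short Convergence Proof for the Pironneau–Polak Master Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [3], Pironneau and Polak give a master algorithm that adjusts both a mesh size and a number of solver iterations, and state that its iterates converge to the minimizer of a strictly convex cost. We prove this from first principles by examining a single subsequence. The proof never shows that the true cost decreases, so it allows any positive exponent in the acceptance test.

The statement in [3] is false as printed, and we prove it with two corrections. The iterates must lie in a compact set, as every convergent sequence does. The solver count must be reset only when the mesh is refined, as in the implementation in [3], unless the mesh size is known to tend to zero. Two examples with quadratic costs show that neither condition can be omitted.

## 1 Introduction

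In [5], [6], Polak developed master algorithms that solve an infinite dimensional problem

$$(\mathbf P)\qquad \min_{v\in V} f(v)$$

by taking descent steps on discretized problems

$$(\mathbf P_h)\qquad \min_{v\in V_h} f_h(v)$$

and reducing the mesh size $h$ whenever a step gains too little. In optimal control, even $f_h$ may be available only through an approximation $f_{h,N}$, obtained from $N$ iterations of a solver. Pironneau and Polak [3] designed their Master Algorithm Model 3 to control $h$ and $N$ together. Their main result, Theorem 1, asserts that its iterates converge to the solution of $(\mathbf P)$ when $f$ is strictly convex.

Their proof eliminates $N$ by means of auxiliary costs and iteration maps, establishes error and descent estimates for these, and then invokes Theorem 3.3.19 of [6]. The argument behind that theorem is the simplest earlier one known to us. It has three stages:

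1. Show by contradiction that the mesh is refined infinitely often.
2. Show that the true cost is eventually monotone. This works because an accepted step gains at least a multiple of $e^\omega$, where $e$ bounds the error and $\omega<1$.
3. Use monotonicity to obtain a second contradiction at any nonstationary accumulation point.

We look instead at the steps that *arrive* near the upper limit of the cost values. Asymptotically such steps cannot start any higher, so their gains tend to zero. This one observation shows that the mesh is refined, that these steps start near the minimizer, and that the upper limit is the minimum. It needs no auxiliary algorithm, no monotonicity, and no comparison of gains with errors. In particular it covers $\omega=1$, which is excluded from the theorem in [3] but used in the implementation in Section 3.2 there.

Stepping back from an iterate of largest cost is a device familiar from nonmonotone line searches [1] (see also [7]), and reasoning on the limit set is in the spirit of LaSalle's invariance principle [2]. We claim only the use made of these ideas here.

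Section 2 contains the proof. Sections 3 and 4 serve only to show that the printed statement needs correction. All our comments concern the memorandum [3]. We have not been able to consult the journal version [4], whose statement may differ, and our summary of the argument in [6] is from memory.

## 2 The Master Algorithm Model and Its Convergence

Let $V$ be a real Hilbert space and let $f:V\to\mathbb R$ be differentiable. For $h\in(0,h_{\max}]$, let $V_h$ be a finite dimensional subspace, with $V_h\subset V_{h/2}$ so that an iterate remains admissible after refinement. For $N\in\mathcal N:=\{0,1,2,\dots\}$ we are given costs $f_h,f_{h,N}:V_h\to\mathbb R$ and iteration maps $A_{h,N}:V_h\to V_h$. The computed *gain* of a step from $v$ is

$$D_{h,N}(v):=f_{h,N}(v)-f_{h,N}(A_{h,N}(v)).$$

The following is Assumption 1 of [3].

**Assumption 1.**

(i) The functions $f$ and $f_h$ are continuous and bounded below.

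(ii) The functions $N^*(h)\in\mathcal N$, $\Delta(h)>0$ and $\varphi(h,N)\ge0$ satisfy

$$N^*(h)\to\infty,\qquad \Delta(h)\to0,\qquad \sup_{N\ge N^*(h)}\varphi(h,N)\to0\qquad\text{as } h\to0, \tag{1}$$

$$\varphi(h,N)\to0\qquad\text{as } N\to\infty,\ \text{for each } h. \tag{2}$$

For each bounded $B\subset V$ there is a $\kappa<\infty$ such that, for all $h$, $N$ and $v\in V_h\cap B$,

$$|f_h(v)-f(v)|\le\kappa\Delta(h),\qquad |f_{h,N}(v)-f_h(v)|\le\kappa\varphi(h,N). \tag{3}$$

(iii) If $\operatorname{grad}f(v^*)\ne0$, there are $\rho,\delta,\bar h>0$ and $\bar N<\infty$ such that $D_{h,N}(v)\ge\delta$ whenever $h\le\bar h$, $N\ge\bar N$, $v\in V_h$ and $\|v-v^*\|\le\rho$.

The functions $N^*,\Delta,\varphi$ are inputs to the algorithm, so they are fixed independently of $B$. We read the condition $\Delta(h)\in\Re_+$ of [3] as strict positivity. If $\Delta=\varphi=0$ were allowed, the algorithm could accept null steps forever on its first mesh.

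**Master Algorithm Model** ([3, Model 3]).

**Parameters.** $h_0\in(0,h_{\max}]$, $\omega>0$, $C_1\ge1$, $C_2,C_3>0$, $K\in\mathcal N$.

**Data.** $v^0\in V_{h_0}$.

**Step 0.** Put $i=0$ and $h=h_0$.

**Step 1.** Put $N=\lceil C_1N^*(h)\rceil$.

**Step 2.** While $D_{h,N}(v^i)<C_2\varphi(h,N)^\omega$, increase $N$ by $K$.

**Step 3.** If $D_{h,N}(v^i)<C_3(\Delta(h)+\varphi(h,N))^\omega$, halve $h$ and go to Step 1.

**Step 4.** Accept $v^{i+1}=A_{h,N}(v^i)$ and increase $i$ by one. Go to Step 2 (*retaining version*) or to Step 1 (*resetting version*). ◇

**Remark 1.** Both versions occur in [3]. The displayed Model 3 resets $N$ after every step. Remark 1 there speaks of a reset when $h$ is halved, and the implementation in Section 3.2 retains $N$ until then. We treat both. ◇

Let $\{v^i\}_{i=0}^\infty$ be a sequence constructed by the model. From now on, $h_i$ and $N_i$ denote the values with which $v^{i+1}$ is accepted, and

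$$d_i:=D_{h_i,N_i}(v^i),\qquad e_i:=\Delta(h_i)+\varphi(h_i,N_i).$$

Since $h$ changes only by halving, $h_i$ either tends to zero or is eventually constant. Moreover,

$$N_i\ge N^*(h_i),\qquad d_i\ge C_3e_i^\omega\ge C_3\Delta(h_i)^\omega>0. \tag{4}$$

We shall use the condition

**(R)** *The retaining version is used, or $h_i\to0$.*

The lemma below records that the costs used by the algorithm settle down to a single function.

**Lemma 1.** *Suppose that Assumption 1 and (R) hold and that $\{v^i\}$ is bounded. Then there is a function $g$, equal to $f$ if $h_i\to0$, such that $g-f$ is bounded on the iterates and*

$$d_i=g(v^i)-g(v^{i+1})+o(1). \tag{5}$$

**Proof.** For (5), it suffices that $f_{h_i,N_i}-g$ tend to zero at the points $v^i,v^{i+1}\in V_{h_i}$. If $h_i\to0$, take $g=f$. The difference is at most $\kappa e_i$ in absolute value by (3), and $e_i\to0$ by (1) and (4).

Otherwise $h_i=h$ for large $i$, all iterates lie in $V_h$, and $N_i$ is eventually nondecreasing by (R). If $N_i\to\infty$, take $g=f_h$ and use (2) and (3). If not, $N_i$ is eventually a constant $N$, and we take $g=f_{h,N}$. In each case (3) bounds $g-f$ on the iterates. ◇

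**Theorem 1.** *Suppose that Assumption 1 and (R) hold, that $\omega>0$, and that $f$ is strictly convex. If $\{v^i\}_{i=0}^\infty$ lies in a compact subset of $V$, then $(\mathbf P)$ has a unique solution and $v^i$ converges to it.*

**Proof.** Take $g$ from Lemma 1. Since $f$ is bounded on compact sets, $L:=\limsup_i g(v^i)$ is finite. Choose an infinite set $I$ of indices along which $g(v^{i+1})\to L$ and $v^i$ converges, say to $v^*$. By (5),

$$g(v^i)=L+d_i+o(1)\qquad\text{along } I.$$

The left side has upper limit at most $L$, and $d_i>0$. Hence

$$d_i\to0\quad\text{and}\quad g(v^i)\to L\qquad\text{along } I. \tag{6}$$

By (4) and (6), $h_i$ is not eventually constant. Thus $h_i\to0$, $N_i\to\infty$ and $g=f$. Now (6) gives $f(v^*)=L$ by continuity, and $\operatorname{grad}f(v^*)=0$ by Assumption 1(iii).

By strict convexity, $f(w)>f(v^*)=L$ for all $w\ne v^*$. But every accumulation point $w$ of $\{v^i\}$ satisfies $f(w)\le\limsup_i f(v^i)=L$. So $v^*$ is both the only minimizer and the only accumulation point, and compactness gives $v^i\to v^*$. ◇

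**Remark 2.** Compactness excludes no case in which the conclusion is true, since a convergent sequence together with its limit is compact. In finite dimensions it just means boundedness.

Condition (R) is also necessary for the conclusion when the $f_{h,N}$ are continuous. Indeed, suppose that $v^i$ converges while $h_i=h$ for large $i$. Along some subsequence, $N_i$ is constant or tends to infinity. Then $d_i\to0$ along it, by continuity of $f_{h,N}$ in the first case, and by (2), (3) and continuity of $f_h$ in the second. This contradicts (4). ◇

Remark 2 of [3] adds a statement for nonconvex costs. For completeness we prove it for bounded sequences, a restriction that Remark 4 below shows cannot be dropped. Here we do use Polak's comparison of gains with errors [5], [6].

**Theorem 2.** *Suppose that Assumption 1 and (R) hold, that $0<\omega<1$, and that $\{v^i\}_{i=0}^\infty$ is bounded. Then $\operatorname{grad}f$ vanishes at every accumulation point.*

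**Proof.** The numbers $g(v^i)$ of Lemma 1 are bounded below. If $h_i$ were eventually constant, (4) and (5) would drive them to $-\infty$. So $h_i\to0$, $N_i\to\infty$ and $e_i\to0$. For large $i$ we then have $4\kappa e_i\le C_3e_i^\omega\le d_i$, and (3) gives

$$f(v^i)-f(v^{i+1})\ge d_i-2\kappa e_i\ge d_i/2. \tag{7}$$

As $f$ is bounded below, $\sum d_i<\infty$. Thus $d_i\to0$, and Assumption 1(iii) rules out nonstationary accumulation points. ◇

**Remark 3.** For $\omega<1$ and iterates in a given bounded set $B$, condition (R) can fail only on a coarse mesh. By (1), there is an $h_B>0$ such that $4\kappa e_i\le C_3e_i^\omega$ whenever $h_i\le h_B$. Once such a mesh is reached, (7) holds in either version. Then $d_i\to0$, and $h_i\to0$ by (4). ◇

## 3 A One-Dimensional Problem

We show that (R) cannot be omitted from either theorem. Let $V=V_h=\mathbb R$, $h_{\max}=1$, and

$$f(v)=f_h(v)=v^2,\qquad f_{h,N}(v)=(v-2^{-N})^2,\qquad A_{h,N}(v)=2^{-N}.$$

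The map $A_{h,N}$ is steepest descent on $f_{h,N}$ with exact line search.

### 3.1 Verification of the Hypotheses

Take $\Delta(h)=h$, $\varphi(h,N)=2^{-N}$ and $N^*(h)=\lceil1/h\rceil$. Part (i) of Assumption 1 is clear. Part (ii) follows from $|f_{h,N}(v)-f_h(v)|\le(2|v|+1)2^{-N}$. For (iii), let $v^*\ne0$. If $|v-v^*|$ and $2^{-N}$ are both at most $|v^*|/4$, then $D_{h,N}(v)=(v-2^{-N})^2\ge|v^*|^2/4$.

### 3.2 The Iterates

Run the resetting version from $v^0=1/4$ and $h=1$, with $C_1=K=1$, $\omega=1/2$ and $C_2=C_3=1/32$. The thresholds in Steps 2 and 3 lie strictly between $0$ and $1/16$.

At $1/4$, the count $N=1$ gives gain $1/16$, and the point $1/2$ is accepted. At $1/2$, the count $N=1$ gives gain $0$. Then $N=2$ gives gain $1/16$, and the point $1/4$ is accepted. The iterates therefore alternate between $1/4$ and $1/2$, and neither point is stationary.

The corresponding gap in [3] is in equation (37). It evaluates the auxiliary cost at the new point with the solver count of the old point, whereas definition (30) calls for the count of the new point.

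## 4 An Infinite-Dimensional Problem

We show that compactness cannot be omitted from Theorem 1, or even replaced by boundedness. Let $V=\ell^2$, with orthonormal basis $b_0,b_1,\dots$, and put

$$f(v)=\|v\|^2,\qquad w_k=b_0+(1+2^{-k})^{1/2}\,b_{k+1}\quad(k\ge0).$$

For $2^{-k-1}<h\le2^{-k}$, let $V_h=\operatorname{span}\{b_0,\dots,b_{k+2}\}$, let $f_h=f_{h,N}=f$ on $V_h$, and define

$$A_{h,N}(w_k)=w_{k+1},\qquad A_{h,N}(w_{k+1})=b_0+(1+2^{-k-2})^{1/2}\,b_{k+2},$$

with $A_{h,N}(v)=0$ at all other points.

### 4.1 Verification of the Hypotheses

Take $\Delta(h)=h^2$, $\varphi(h,N)=h^22^{-N}$ and $N^*(h)=\lceil1/h\rceil$. Parts (i) and (ii) of Assumption 1 are immediate. If $v^*\ne0$, the ball about $v^*$ of radius $\frac12\min\{1,\|v^*\|\}$ contains at most one $w_k$, since these points are more than $\sqrt2$ apart. For small $h$, therefore, $A_{h,N}(v)=0$ and $D_{h,N}(v)\ge\|v^*\|^2/4$ at every $v\in V_h$ in this ball. This proves (iii).

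### 4.2 The Iterates

Run either version from $v^0=w_0$ and $h=1$, with $C_1=K=1$, $\omega=1/2$ and $C_2=C_3=1/4$. The threshold in Step 2 is at most $h/4$, and the threshold in Step 3 lies strictly between $h/4$ and $h/2$.

On the mesh $h=2^{-k}$, the gain at $w_k$ is $h/2$, so $w_{k+1}$ is accepted. The gain at $w_{k+1}$ is $h/4$, so $h$ is halved. Hence $v^i=w_i$ and $h_i\to0$. This bounded sequence converges weakly to $b_0$, so it does not converge even weakly to the minimizer $0$.

**Remark 4.** The same parameters and bound functions show that Theorem 2 needs boundedness. Take $V=V_h=\mathbb R$ and $f(v)=v^2$. Let $f_h=f_{h,N}$ equal $f$ on $(-\infty,2/h]$, take the values $0$ at $4/h$ and $-h/4$ at $5/h$, be affine between these three points, and be constant beyond $5/h$. Let $A_{h,N}$ send

$$1\mapsto4/h,\qquad 4/h\mapsto5/h,\qquad 2/h\mapsto1,$$

and every other point to $0$. On any bounded set, $f_h-f$ is uniformly bounded, and for small $h$ we have $f_h=f$ and $D_{h,N}(v)=v^2$. So Assumption 1 holds. The steps from $1$ and $2/h$ gain at least $1$ and are accepted, while the gain $h/4$ at $4/h$ causes a refinement. Starting from $v^0=1$, the iterates are $1,4,1,8,1,16,\dots$, which accumulate at the nonstationary point $1$. ◇

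## 5 Conclusion

For a strictly convex cost, under Assumption 1, compactness and (R), convergence of the Pironneau–Polak algorithm follows from one subsequence of steps, those arriving at the upper limit of the cost. The proof uses the acceptance tests only to keep the gains above a positive constant on each fixed mesh. In this setting, the thresholds need not dominate the approximation errors.
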